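# Equilibrium Formation of Resistance and Support Levels under the Aspiration Level Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that each member of a continuum of sellers solves the optimal prediction problem $\inf_{0\le\tau\le T}\mathsf E|X_\tau-\ell_q|$, and that the price $X$ falls with the volume already sold. We assume that the laws of the aspiration levels $\ell_q$ are ordered by risk aversion, that the price starts below their medians, that nobody holds the asset above her median, and that simultaneous orders receive the post-trade price. For any continuous underlying price and any size of impact, subject to an integrability condition, we prove that there is at most one equilibrium price. In a Brownian filtration it exists, and it is the limit of all approximate equilibria with many traders. The same holds for a market of buyers. Under constant elasticity of variance (CEV) dynamics we find the equilibrium explicitly for a common hidden level and, for sellers under positive drift, for known levels. With a common hidden level, the optimal prediction boundary is where the last trader acts. For positive drift, positive elasticity and a smooth admissible law, a small impact $\kappa$ makes the price reflect in a zone of width of order $\sqrt\kappa$ in front of that boundary.

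## 1 Introduction

This paper closes the loop in the optimal prediction approach to resistance and support levels. Building on Simon's aspiration level hypothesis [17], De Angelis and Peskir [4] let a representative trader stop a geometric Brownian motion as close as possible to a hidden level $\ell$. Ma [11] solved the problem for CEV processes with positive elasticity. Under positive drift the stopping set is then a band between two curves $a$ and $c$, and the upper curve comes from the strict local martingale property of the discounted price.

These boundaries are called resistance and support levels because the trades made there should turn the price around. In both papers, however, trades have no effect on the price. Once they have one, each trader has a reason to act before the others. It is then unclear whether any level survives, where it lies, and whether beliefs could sustain many different levels. We answer these questions for a market of sellers, or of buyers, with permanent price impact.

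The main result is Theorem 4.1. Under the assumptions listed in the abstract, the equilibrium price is unique in any filtration and exists when all martingales are continuous. It is monotone in the aspiration laws and stable under small errors of optimisation. Stability gives convergence of all approximate equilibria of the game with $N$ traders (Corollary 4.2). No Markov property or smallness of the impact is needed, and strict local martingales are allowed. The ordering assumption covers a common hidden level with any integrable law, known levels with any bounded distribution across traders, and levels known up to log-concave noise.

Under CEV dynamics we obtain more. With a common hidden level, the value function of [4, 11] determines the equilibrium, and its boundary marks the point where resistance is exhausted (Theorem 5.1). The other traders act earlier, at a distance that obeys a square-root law for small impact under the hypotheses of Theorem 6.1. The curve $c$, read in [11] as the limit of validity of the model, is the edge of a support zone created by buyers. With known levels and positive drift, the sellers' equilibrium is given by a different family of stopping problems. A level shared by a group of traders, such as a round number, is not reached until the whole group has sold (Theorem 5.2).

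Our model is a mean field game of optimal stopping with common noise in which stopping by some players encourages stopping by the rest. Such games often have many equilibria. Nutz [13] exhibits sunspot equilibria, and Nutz, San Martin and Tan [14] show that not all mean field equilibria are limits of finite games. Carmona, Delarue and Lacker [2] and Ferrari and Pajola [7] prove existence under complementarity or continuity assumptions. Anderson, Smith and Park [1] solve deterministic timing games with a continuum of identical players. Stochastic preemption among finitely many symmetric players is studied in [3, 18]. In the trading models of [10, 12] the levels are prescribed as part of the price dynamics.

Two ingredients of our argument are classical. For identical traders the construction is a continuum form of the rent equalisation of Fudenberg and Tirole [9], and different traders are compared through Pratt's order [16] and Jensen's inequality. The new step is inequality (4.1), which compares two markets by passing a discrepancy between them from one trader to the next.

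Section 2 describes the price and Section 3 formulates the game, which is solved in Section 4. Section 5 gives the explicit solutions and Section 6 treats small impact.

## 2 The price process

1\. *Price impact.* Fix $T>0$ and a filtered probability space satisfying the usual conditions. All stopping times take values in $[0,T]$. Let $\pi_t(q)$ be the price at time $t$ if a fraction $q\in[0,1]$ of the traders has sold. We assume that $\pi$ is adapted, jointly continuous in $(t,q)$ and strictly decreasing in $q$, and that
$$|\pi_t(q)|\le K_t,\qquad |\pi_t(q)-\pi_t(p)|\le K_t|q-p|,\qquad \bar K:=\sup_\tau \mathsf EK_\tau<\infty \tag{2.1}$$
for a continuous adapted process $K$.

A *volume process* is an adapted, right-continuous, nondecreasing process $Q$ with values in $[0,1]$ and $Q_T=1$. Its price and its quantile times are
$$X_t=\pi_t(Q_t),\qquad \rho_q=\inf\{t: Q_t\ge q\}. \tag{2.2}$$
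Every order placed at time $t$ is executed at $X_t$. A market of buyers reduces to this setting by changing the signs of prices and aspiration levels.

2\. *The CEV case.* Let $B$ be a Brownian motion and let
$$dY_t=\mu Y_t\,dt+\sigma Y_t^{\beta+1}dB_t, \tag{2.3}$$
where $\sigma>0$, $\beta\ge0$ and $Y_0>0$ is a constant. Given the total impact $\kappa>0$, put $h(q)=e^{\kappa(1-q)}$ and
$$X_t=h(Q_t)Y_t\ \text{ for sellers},\qquad X_t=Y_t/h(Q_t)\ \text{ for buyers}. \tag{2.4}$$
Thus $Y$ is the price once everybody has traded. Condition (2.1) holds with $K$ a multiple of $Y$, because $e^{-\mu t}Y_t$ is a supermartingale.

3\. *Snell envelopes.* Let $u\le0$ be a Lipschitz function. The Snell envelope $S$ of $u(X)$ is the smallest càdlàg supermartingale dominating $u(X)$, and $\mathsf ES_0=\sup_\tau\mathsf Eu(X_\tau)$. Let $A$ be the increasing process in its Doob–Meyer decomposition and put $\Delta=S-u(X)\ge0$. The *regret* of a stopping time is
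$$R(\tau):=\mathsf ES_0-\mathsf Eu(X_\tau)=\mathsf E(A_\tau+\Delta_\tau). \tag{2.5}$$
For stopping times $\theta$ and $\tau$, optional sampling gives
$$S_\theta\le \mathsf E[u(X_\tau)+A_\tau+\Delta_\tau\mid\mathcal F_\theta]\quad\text{on }\{\theta\le\tau\}. \tag{2.6}$$
If $X$ and all martingales are continuous, then $S$ is continuous and the first zero of $\Delta$ is optimal.

These facts are standard for rewards of class (D), see [6]. They apply here because $u(X_t)\vee\mathsf E[u(X_T)|\mathcal F_t]$ is of class (D) and has the same envelope, and because $S$ coincides with the martingale $\mathsf E[u(X_T)|\mathcal F_t]$ after first meeting it.

## 3 Formulation of the problem

Trader $q\in[0,1]$ has an integrable aspiration level $\ell_q$, independent of $\mathcal F_T$, with distribution function $F_q$ and lowest median $m_q$. Atoms are allowed. To a law $F$ with lowest median $m$ we attach the functions
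$$w=(1-2F)^+,\qquad u(x)=-\int_x^\infty w(y)\,dy. \tag{3.1}$$
The utility $u$ is concave and 1-Lipschitz. It increases strictly on $(-\infty,m]$ and vanishes on $[m,\infty)$. Moreover,
$$\mathsf E|x-\ell|-\mathsf E|m-\ell|\ge-u(x),\quad\text{with equality for }x\le m. \tag{3.2}$$

**Definition 3.1 (Ordered aspiration level laws).** We write $F\preceq\tilde F$ if $m\le\tilde m$ and $w/\tilde w$ is nonincreasing on $(-\infty,\tilde m)$. A *population* is a family $(F_q)_{q\in[0,1]}$ of integrable laws such that $F_p\preceq F_q$ for $p\le q$, and $\pi_0(0)\le m_0$.

The order holds in each of the following cases.

- All $F_q$ are equal.
- The level $\ell_q=\ell(q)$ is deterministic and nondecreasing in $q$.
- The level is $\ell(q)+\xi$, or $\ell(q)e^{\xi}$ with $\ell(q)>0$, where $\ell(q)$ is nondecreasing and $\xi$ has a log-concave density. Indeed, the function $w$ of $\xi$ is then log-concave. This includes exponential laws with different means.

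If $F\preceq\tilde F$, then $w\le\tilde w$, since the ratio tends to one at $-\infty$. Hence $\tilde u\le u$ and
$$u=\varphi\circ\tilde u\quad\text{with }\varphi:\mathbb R\to\mathbb R\text{ concave, nondecreasing and 1-Lipschitz}, \tag{3.3}$$
where $\varphi=0$ on $[0,\infty)$. Also $\|u-\tilde u\|_\infty=\int(\tilde w-w)<\infty$. In a population, $d(q):=\|u_q-u_0\|_\infty$ is therefore nondecreasing, and $\|u_q-u_p\|_\infty=|d(q)-d(p)|$.

**Definition 3.2 (Equilibrium).** Let $(\tau_q)$ be a jointly measurable family of stopping times, let $Q_t=\operatorname{Leb}\{q:\tau_q\le t\}$, and let $X$ be given by (2.2). The family is an *$\varepsilon$-equilibrium* if
$$X\le m_q\ \text{ on }[0,\tau_q]\ \text{ a.s., for almost every }q, \tag{3.4}$$
and
$$\int_0^1\Big(\mathsf E|X_{\tau_q}-\ell_q|-\inf_\tau\mathsf E|X_\tau-\ell_q|\Big)dq\le\varepsilon. \tag{3.5}$$
An *equilibrium* is a $0$-equilibrium.

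The price has no upward jumps. A trader who is still in the market at the first time $\zeta$ with $X_\zeta\ge m_q$ therefore attains her smallest possible loss by selling then. So (3.4) only breaks ties. By this observation and (3.2), the integrand in (3.5) equals the regret $R_q(\tau_q)$ for the utility $u_q$.

In the CEV case, (3.4) follows from exact optimality. Indeed, an optimal $\tau$ must satisfy $X_\tau\ge m_q$ a.s. on $\{\zeta<\tau\}$. But $X$ falls below $m_q$ immediately after $\zeta$, and from any time at which $X<m_q$ it stays below $m_q$ until $T$ with positive conditional probability. Hence $\tau\le\zeta$.

We next compare two traders who face the same price. For $\eta\ge0$ put $\chi(\eta)=m-u^{-1}(-\eta)$, with the inverse taken on $(-\infty,m]$. The function $\chi$ is continuous, increasing and concave, and $\chi(0)=0$. Concavity of $u$ gives
$$x-y\le\chi\big(u(x)-u(y)\big)\quad\text{for }y\le x\le m. \tag{3.6}$$

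**Lemma 3.3.** *Let $F\preceq\tilde F$ and fix a volume process. Mark the objects belonging to $\tilde u$ with a tilde.*

*(a) We have $S\le\varphi(\tilde S)$ and $\Delta\le\tilde\Delta\le\Delta+\|u-\tilde u\|_\infty$.*

*(b) If $x\le m$, $v\le0$, $\eta\ge0$ and $u(x)\le\varphi(v)+\eta$, then $\tilde u(x)\le v+\chi(\eta)$.*

*(c) If $X\le m$ on $[0,\tau]$, then $\tilde R(\tau\vee\theta)\le\tilde R(\theta)+\chi(R(\tau))$ for every stopping time $\theta$.*

*Proof.* (a) The process $\varphi(\tilde S)$ is a supermartingale dominating $u(X)$, so it dominates $S$. Hence $\Delta\le\varphi(\tilde S)-\varphi(\tilde u(X))\le\tilde\Delta$. The last inequality in (a) follows from $\tilde S\le S$.

(b) Write $v=\tilde u(y)$, so that $\varphi(v)=u(y)$. If $y\ge x$ there is nothing to prove. Otherwise $\tilde u(x)-v\le x-y\le\chi(\eta)$ by (3.6).

(c) On $\{\theta<\tau\}$, inequality (2.6) and Jensen's inequality give
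$$u(X_\theta)\le\varphi\big(\mathsf E[\tilde u(X_\tau)|\mathcal F_\theta]\big)+\eta,\qquad \eta=\mathsf E[A_\tau+\Delta_\tau|\mathcal F_\theta].$$
By (b), $\tilde u(X_\theta)\le\mathsf E[\tilde u(X_\tau)|\mathcal F_\theta]+\chi(\eta)$ on this event. Take expectations and use $\mathsf E\chi(\eta)\le\chi(R(\tau))$. ∎

The next lemma shows that the traders may be assumed to sell in the order of their labels.

**Lemma 3.4.** *For a fixed population, consider $\varepsilon_n$-equilibria with $\varepsilon_n\to0$, and let $X^n$, $\rho^n_q$ and $R^n_q$ be their prices, quantile times and regrets. Then $X^n\le m_q$ on $[0,\rho^n_q]$ for almost every $q$, and*
$$\int_0^1R^n_q(\rho^n_q)\,dq\to0 .$$

*Proof.* We omit the index $n$. By (2.1) all regrets are bounded by one constant. Lemma 3.3(c) and bounded convergence in measure give
$$\gamma:=\int_0^1\!\!\int_0^1R_{p\vee s}(\tau_p\vee\tau_s)\,dp\,ds\to0 .$$
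Since $0\le S^p-S^q\le d(q)-d(p)$ for $p\le q$, we may choose jointly measurable versions of $S^q$ for which $\Delta^q$ is nondecreasing in $q$ on every path. Put $\Delta^q=0$ for $q<0$, and fix $\eta\in(0,1)$.

Fix a path and a trader $p$ with $Q_{\tau_p}\ge\eta$. The set of $s$ with $\tau_s\le\tau_p$ has measure $Q_{\tau_p}$. Its part above $Q_{\tau_p}-\eta$ thus has measure at least $\eta$, and so
$$\eta\,\Delta^{Q_{\tau_p}-\eta}_{\tau_p}\le\int_0^1\Delta^{p\vee s}_{\tau_p\vee\tau_s}\,ds .$$
This is trivial if $Q_{\tau_p}<\eta$. The maps $p\mapsto\tau_p$ and $q\mapsto\rho_q$ have the same distribution under Lebesgue measure, and $Q_{\rho_q}\ge q$. Integrating, we obtain
$$\int_\eta^1\mathsf E\Delta^{q-\eta}_{\rho_q}\,dq\le\gamma/\eta. \tag{3.7}$$

Now let $s=q+\eta\le1$. The set of $p$ with $\tau_p<\rho_q$ has measure at most $q$. Hence the set of $p<s$ with $\tau_p\ge\rho_q$ has measure at least $\eta$. By (3.4), $X\le m_{q+\eta}$ on $[0,\rho_q]$, which proves the first claim at every continuity point of $q\mapsto m_q$ in $(0,1)$. We also get $\eta A^s_{\rho_q}\le\int_0^sA^s_{\tau_p\vee\tau_s}dp$, and so
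$$\int_0^{1-\eta}\mathsf EA^{q+\eta}_{\rho_q}\,dq\le\gamma/\eta. \tag{3.8}$$

Changing the upper index from $p$ to $q$ changes each of $\mathsf E\Delta_\tau$ and $\mathsf EA_\tau=\mathsf E(S_0-S_\tau)$ by at most $|d(q)-d(p)|$. Since $d$ is monotone and bounded, (2.5), (3.7) and (3.8) yield $\int_0^1R_q(\rho_q)dq\le2\gamma/\eta+C_0\eta$, with $C_0$ independent of $n$ and $\eta$. Let $n\to\infty$ and then $\eta\downarrow0$. ∎

## 4 Solution to the problem

**Theorem 4.1.** *Let $\pi$ be as in Section 2 and let $(F_q)$ be a population.*

*(i) All equilibria have the same volume $Q$, and hence the same price $X$.*

*(ii) Let $(\tilde F_q)$ be a second population with $F_q\preceq\tilde F_q$ for almost every $q$. If $Q$ and $\tilde Q$ are equilibrium volumes of the two populations, then $Q\ge\tilde Q$.*

*Suppose in addition that all martingales are continuous.*

*(iii) An equilibrium exists. Its volume is continuous on $[0,T]$, possibly with $Q_0>0$, and one may take $\tau_q=\rho_q$.*

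*(iv) If $Q^n$ are the volumes of $\varepsilon_n$-equilibria and $\varepsilon_n\to0$, then $\sup_t|Q^n_t-Q_t|\to0$ in probability.*

*(v) For almost every $q$, the time $\rho_q$ is no later than any optimal time in the single-trader problem $\inf_\tau\mathsf E|\pi_\tau(q)-\ell_q|$.*

*Proof.* There are five steps. The first two use no assumption on the filtration.

**1.** We compare two arbitrary volume processes $Q$ and $\tilde Q$. Let the populations be as in (ii). Write $R_q$ for the regret of $u_q$ against $X$, and $\tilde R_q$ for the regret of $\tilde u_q$ against $\tilde X$. Take $0<q_0<\dots<q_J<q_{J+1}=1$ with steps at most $\delta$ and with $F_{q_i}\preceq\tilde F_{q_i}$ for $i\le J$. We abbreviate the index $q_i$ to $i$, and claim that
$$\mathsf E\big[u_0(X_{\tilde\rho_0})-u_0(\tilde X_{\tilde\rho_0});\ \tilde\rho_0<\rho_0\big]\le\delta\bar K+\sum_{i=0}^J\big(R_i(\rho_i)+\tilde R_i(\tilde\rho_i)\big). \tag{4.1}$$

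Let $S^i$ and $\hat S^i$ be the Snell envelopes of $u_i(X)$ and $u_i(\tilde X)$. Write $u_i=\varphi_i\circ u_{i+1}$ as in (3.3). We first construct supermartingales $Z^i\ge\hat S^i$ by backward induction. Put $Z^J=\hat S^J$, and for $i<J$ put
$$\xi_i=\varphi_i(Z^{i+1}_{\tilde\rho_{i+1}})-\hat S^i_{\tilde\rho_{i+1}},\qquad
Z^i_t=\begin{cases}\hat S^i_t+\mathsf E[\xi_i|\mathcal F_t],&t\le\tilde\rho_{i+1},\\ \varphi_i(Z^{i+1}_t),&t\ge\tilde\rho_{i+1}.\end{cases}$$
By Lemma 3.3(a), $\varphi_i(Z^{i+1})\ge\varphi_i(\hat S^{i+1})\ge\hat S^i$. Hence $\xi_i\ge0$ and $Z^i\ge\hat S^i$. The two expressions for $Z^i$ are supermartingales that agree at $\tilde\rho_{i+1}$, so $Z^i$ is a supermartingale.

Since $\hat S^i\ge\varphi_i(u_{i+1}(\tilde X))$ and $\varphi_i$ is 1-Lipschitz, we have $\xi_i\le Z^{i+1}_{\tilde\rho_{i+1}}-u_{i+1}(\tilde X_{\tilde\rho_{i+1}})$. Iterating this bound and then using Lemma 3.3(a), we get
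$$\mathsf E\big[Z^0_{\tilde\rho_0}-u_0(\tilde X_{\tilde\rho_0})\big]\le\sum_{i=0}^J\mathsf E\big[\hat S^i_{\tilde\rho_i}-u_i(\tilde X_{\tilde\rho_i})\big]\le\sum_{i=0}^J\tilde R_i(\tilde\rho_i). \tag{4.2}$$

We now follow the first market for as long as the second is a full grid step ahead of it. Put
$$E_0=\{\tilde\rho_0<\rho_0\},\qquad E_{i+1}=E_i\cap\{\tilde\rho_{i+1}\le\rho_i\}\ \ (i<J),\qquad E_{J+1}=\varnothing,$$
$$g_i=\big(u_i(X_{\rho_i})-Z^i_{\rho_i}\big)^+,\qquad e_i=\mathsf E[g_i;E_i].$$
Both $E_i$ and $E_{i+1}$ belong to $\mathcal F_{\rho_i}$. By (2.6) and the supermartingale property of $Z^i$,
$$(S^i_\theta-Z^i_\theta)^+\le\mathsf E[g_i+A^i_{\rho_i}+\Delta^i_{\rho_i}\mid\mathcal F_\theta]\quad\text{on }\{\theta\le\rho_i\}. \tag{4.3}$$
Take $i=0$ and $\theta=\tilde\rho_0$. Together with (4.2), this bounds the left side of (4.1) by
$$e_0+R_0(\rho_0)+\sum_{i=0}^J\tilde R_i(\tilde\rho_i).$$

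On $E_{i+1}$ we have $Z^i_{\rho_i}=\varphi_i(Z^{i+1}_{\rho_i})$ and $u_i(X_{\rho_i})\le\varphi_i(S^{i+1}_{\rho_i})$. Therefore $g_i\le(S^{i+1}_{\rho_i}-Z^{i+1}_{\rho_i})^+$ there. Inequality (4.3), with index $i+1$ and $\theta=\rho_i$, gives
$$\mathsf E[g_i;E_{i+1}]\le e_{i+1}+R_{i+1}(\rho_{i+1}).$$
On $E_i\setminus E_{i+1}$ we have $Q_{\rho_i}\ge q_i$ and $\tilde Q_{\rho_i}\le q_{i+1}$. Since $Z^i\ge u_i(\tilde X)$, it follows that $g_i\le(X_{\rho_i}-\tilde X_{\rho_i})^+\le\delta K_{\rho_i}$ there. Summing over $i$, we find
$$e_0\le\sum_{i=1}^JR_i(\rho_i)+\delta\sum_{i=0}^J\mathsf E[K_{\rho_i};E_i\setminus E_{i+1}].$$
The events $E_i\setminus E_{i+1}$ are disjoint. The time equal to $\rho_i$ on the $i$-th of them, and to $T$ elsewhere, is a stopping time. So the last sum is at most $\bar K$, and (4.1) follows.

**2.** We prove (i) and (ii). Let $Q^n$ and $\tilde Q^n$ be volumes of $\varepsilon_n$-equilibria of the two populations, with $\varepsilon_n\to0$. We show that
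$$\sup_t(\tilde Q^n_t-Q^n_t)^+\to0\quad\text{in probability}. \tag{4.4}$$
It suffices to find, within any subsequence, a further subsequence along which this holds. By Lemma 3.4 we may thus assume that for all $q$ in a set $I\subset(0,1)$ of full measure,
$$F_q\preceq\tilde F_q,\qquad X^n\le m_q\text{ on }[0,\rho^n_q],\qquad R^n_q(\rho^n_q)+\tilde R^n_q(\tilde\rho^n_q)\to0.$$

Fix $q\in I$ and write $\theta_n=\tilde\rho^n_q$. On $\{\theta_n<\rho^n_q\}$ we have
$$\tilde X^n_{\theta_n}\le\pi_{\theta_n}(q)<X^n_{\theta_n}\le m_q. \tag{4.5}$$
Apply (4.1) with $q_0=q$ and $q_1,\dots,q_J\in I$. Letting $n\to\infty$ and then $\delta\downarrow0$ shows that its left side tends to zero. By (4.5) and (3.6),
$$\big(\pi_{\theta_n}(Q^n_{\theta_n})-\pi_{\theta_n}(q)\big)^+\to0\quad\text{in probability}.$$
For $0<\eta<q$ we have $\min_t(\pi_t(q-\eta)-\pi_t(q))>0$ a.s. Hence $(q-Q^n_{\theta_n})^+\to0$ in probability.

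Let $I'\subset I$ be a finite set that divides $[0,1]$ into intervals of length at most $\delta$. Since $\tilde Q^n_t\ge q$ implies $t\ge\tilde\rho^n_q$, we have
$$\sup_t(\tilde Q^n_t-Q^n_t)^+\le\delta+\max_{q\in I'}\big(q-Q^n_{\tilde\rho^n_q}\big)^+.$$
This proves (4.4). Constant sequences give (ii), and (ii) with equal populations gives (i). Once existence is known, (4.4) applied in both directions gives (iv).

**3.** Assume from now on that all martingales are continuous. We construct an equilibrium when there are finitely many types. Let $0=q_0<\dots<q_J=1$, and let the traders in $(q_{j-1},q_j)$ have utility $u^j$ and median $m^j$.

For $j=J,\dots,0$ we construct a continuous volume process $Q^j\ge q_j$, with price $X^j$, that has the following property:

> (P$_j$) If $k>j$ and $q\in(q_{k-1},q_k)$, then the quantile time $\rho^j_q$ is optimal for $u^k$ against $X^j$, and $X^j\le m^k$ on $[0,\rho^j_q]$.

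Property (P$_0$) says that $(\rho^0_q)$ is an equilibrium. We start with $Q^J\equiv1$.

Given $Q^j$, let $S^k$ be the Snell envelope of $u^k(X^j)$, and let $\theta$ be the first time at which $S^j=u^j(X^j)$. Since $S^j\le0$, we have $X^j\le m^j$ on $[0,\theta]$. By (P$_j$) and Lemma 3.3(a), $\theta\le\rho^j_q$ for all $q>q_j$. Hence $Q^j=q_j$ on $[0,\theta)$.

On $\{\theta=0\}$ put $Q^{j-1}=Q^j$. On $\{\theta>0\}$ define the certainty equivalent $\Gamma_t\le m^j$ by $u^j(\Gamma_t)=S^j_t$. Then $\pi_t(q_j)<\Gamma_t$ for $t<\theta$, with equality at $\theta$. Consequently
$$L_t=\min\{q\in[q_{j-1},q_j]:\pi_t(q)\le\Gamma_t\}$$
is continuous on $[0,\theta]$ and first equals $q_j$ at time $\theta$. Put
$$Q^{j-1}_t=\max_{s\le t}L_s\ \text{ for }t<\theta,\qquad Q^{j-1}_t=Q^j_t\ \text{ for }t\ge\theta. \tag{4.6}$$
This is a continuous volume process.

Before $\theta$ we have $X^j\le X^{j-1}\le\Gamma\le m^j$, and from $\theta$ onwards the two prices agree. Parts (a) and (b) of Lemma 3.3, with $\eta=0$, give
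$$u^k(X^j)\le u^k(X^{j-1})\le S^k\quad\text{for all }k\ge j.$$
So the envelopes $S^k$ with $k\ge j$ are unchanged when $X^j$ is replaced by $X^{j-1}$. The traders $q>q_j$ keep their times and sale prices, and the required property persists for them.

Now let $q\in(q_{j-1},q_j)$. Then $\rho^{j-1}_q\le\theta$, and $S^j$ is a martingale up to $\theta$. If $\theta=0$, immediate sale is optimal. If $\theta>0$, then at time $\rho^{j-1}_q$ we have $L=Q^{j-1}=q>q_{j-1}$. Thus $X^{j-1}=\Gamma$ at that time, which means $u^j(X^{j-1})=S^j$. This proves (P$_{j-1}$).

**4.** We pass to a general population. Let $Q^n$ be the equilibrium volume for the laws $F_{\lfloor2^nq\rfloor/2^n}$, whose utilities we denote by $u^n_q$. By (ii), $Q^n$ decreases to a process $Q$. As a decreasing limit of continuous nondecreasing functions, $Q$ is right-continuous. It is therefore a volume process, and $\rho^n_q\uparrow\rho_q$. The sale prices satisfy
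$$P^n_q:=X^n_{\rho^n_q}=\pi_{\rho^n_q}(q\vee Q^n_0)\ \longrightarrow\ P_q:=\pi_{\rho_q}(q\vee Q_0).$$
Discard the countably many $q$ that are dyadic or are discontinuity points of $d$. For the remaining ones, $u^n_q\to u_q$ uniformly and $P_q\le m_q$.

We show that $Q$ has no jump in $(0,T]$. For $p<q$, optimality of $\rho^n_q$ gives
$$u^n_q(P^n_p)\le\mathsf E\big[u^n_q(P^n_q)\,\big|\,\mathcal F_{\rho^n_p}\big]\le\mathsf E\Big[\sup_{i\ge k}u^i_q(P^i_q)\,\Big|\,\mathcal F_{\rho^n_p}\Big],\qquad n\ge k.$$
The supremum lies between $u_q(P_q)$ and $0$, so it is integrable. Let $n\to\infty$, using the continuity of martingales, and then let $k\to\infty$. This yields
$$u_q(P_p)\le\mathsf E[u_q(P_q)\mid\mathcal F_{\rho_p}].$$
On $\{\rho_p=\rho_q\}$ it follows that $u_q(P_p)\le u_q(P_q)$, while $P_q\le P_p\le m_q$. Hence $P_p=P_q$ on this event, which forces $q\le Q_0$ and $\rho_q=0$. A jump at a positive time would contradict this for some $p<q$ in a fixed countable dense set.

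Thus $Q$ is continuous, $X_{\rho_q}=P_q$, and $X\le m_q$ on $[0,\rho_q]$. For any stopping time $\tau$, dominated convergence and Fatou's lemma give
$$\mathsf Eu_q(X_\tau)=\lim_n\mathsf Eu^n_q(X^n_\tau)\le\limsup_n\mathsf Eu^n_q(P^n_q)\le\mathsf Eu_q(X_{\rho_q}).$$
This proves (iii), and with it (iv).

**5.** We prove (v). Let $\theta$ be optimal in the single-trader problem. By (3.2) and the remark after Definition 3.2, it also maximises $\mathsf Eu_q(\pi_\tau(q))$. On $\{\theta<\rho_q\}$ we have $\pi_\theta(q)<X_\theta\le m_q$, and so
$$u_q(\pi_\theta(q))<u_q(X_\theta)\le\mathsf E[u_q(X_{\rho_q})|\mathcal F_\theta]\le\mathsf E[u_q(\pi_{\rho_q}(q))|\mathcal F_\theta]\le u_q(\pi_\theta(q)).$$
This event is therefore null. ∎

Part (i) excludes sunspots. In the CEV case, enlarge the filtration of $B$ by any signals that leave $B$ a Brownian motion. The Snell envelopes remain supermartingales, so the Brownian equilibrium remains an equilibrium. By (i), no other equilibrium price appears.

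Consider next a game with $N$ traders, in which trader $i$ has law $F_{(i-1)/N}$ and size $1/N$. Each trader chooses a stopping time and takes her own impact into account. Call a profile an *$\varepsilon$-equilibrium* of this game if every trader respects (3.4) and the average over traders of the best gain from a unilateral deviation is at most $\varepsilon$.

**Corollary 4.2.** *Suppose that all martingales are continuous. The $N$-trader games have $\varepsilon_N$-equilibria with $\varepsilon_N=O(1/N)$. For every sequence of $\varepsilon_N$-equilibria with $\varepsilon_N\to0$, the volumes converge to $Q$ uniformly on $[0,T]$ in probability.*

*Proof.* A unilateral deviation changes the price by at most $K/N$. Replacing $u_p$ by $u_q$ changes a regret by at most $|d(q)-d(p)|$. Assign the time of trader $i$ to all $q\in[(i-1)/N,i/N)$. This gives an $\big(\varepsilon_N+(\bar K+d(1))/N\big)$-equilibrium of the continuum game with the same volume, and Theorem 4.1(iv) applies.

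For existence, let trader $1$ sell at time $0$. Let trader $i\ge2$ sell at $\rho_{p_i}$, where $p_i\in((i-2)/N,(i-1)/N)$ is not among the points discarded in Step 4. The resulting volume lies between $Q$ and $Q+2/N$, so (3.4) holds. The gain of trader $1$ is bounded, and that of trader $i\ge2$ is at most $d((i-1)/N)-d(p_i)+5\bar K/N$. The average is $O(1/N)$. ∎

## 5 Examples

From now on the price is given by (2.3)–(2.4), in the augmented filtration of $B$. We solve the game in two cases.

1\. *A common hidden level.* Let all traders have the same integrable law $F$ on $(0,\infty)$, with median interval $[m,M]$. Assume that $e^\kappa Y_0\le m$ for sellers and $e^{-\kappa}Y_0\ge M$ for buyers. As in [4, 11], put
$$G(y)=\int_0^y\big(F(x)-\tfrac12\big)dx,\qquad V(t,y)=\inf_{t\le\tau\le T}\mathsf E_{t,y}G(Y_\tau).$$
The function $V$ is continuous; the argument in [11, proof of Theorem 4.1, Step 1] uses only that $G$ is Lipschitz. Let $\theta$ be the first time at which $V(t,Y_t)=G(Y_t)$. This is the optimal prediction time of those papers.

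Since $\min G\le V\le G$, there is a unique point $\Gamma(t,y)$ between $y$ and the nearest median such that
$$G(\Gamma(t,y))=V(t,y). \tag{5.1}$$
Put $\Xi_t=|\log(\Gamma(t,Y_t)/Y_t)|$. This process is continuous and first vanishes at $\theta$.

**Theorem 5.1.** *For sellers and for buyers, and for every $\mu\in\mathbb R$ and $\beta\ge0$, the equilibrium volume is*
$$Q_t=\Big(1-\frac1\kappa\min_{s\le t\wedge\theta}\Xi_s\Big)^+. \tag{5.2}$$
*It first reaches one at time $\theta$. The expected loss of almost every trader is $2V(0,Y_0)+\mathsf E\ell$.*

*Proof.* Consider sellers and apply Step 3 above with $J=1$, so that $X^1=Y$. For $y\le m$ we have $u(y)=-2(G(y)-G(m))$. Up to time $\theta$, the envelope of $u(Y)$ is therefore $-2(V(t,Y_t)-G(m))$, and its certainty equivalent is $\Gamma(t,Y_t)$. Hence $L=(1-\Xi/\kappa)^+$, and (4.6) becomes (5.2).

The construction leaves the envelope unchanged, and $\mathsf E|y-\ell|=2G(y)+\mathsf E\ell$. This gives the expected loss. For buyers, change signs. ∎

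Thus the prediction problem gives the equilibrium loss of all traders, but the trading time of only the last one.

2\. *Known levels.* Consider sellers with deterministic levels $\ell(q)$, nondecreasing on $[0,1]$. Assume that $\mu>0$ and $e^\kappa Y_0<\ell(0)$. Put
$$y_q=\ell(q)/h(q),\qquad n(y)=\operatorname{Leb}\{q:y_q\le y\},\qquad\psi(y)=y\,h(n(y)).$$
If everybody waited for her own level, $\psi(y)$ would be the price when $Y$ first reaches $y$.

Since $y_q$ is strictly increasing, $\psi$ is continuous and $\psi(y_q)=\ell(q)$. The ratio $\psi(y)/y$ is nonincreasing and equals one at $y_1$. The function $\psi$ itself is nondecreasing. Indeed, if $n(y)<p<r<n(y')$, then $yh(p)<\ell(p)\le\ell(r)\le y'h(r)$, and we may let $p\downarrow n(y)$ and $r\uparrow n(y')$.

With $Y$ absorbed at $y_1$, define for $0<y\le y_1$
$$W_q(t,y)=\inf_{t\le\tau\le T}\mathsf E_{t,y}\Big[\big(\psi(Y_\tau)\vee\ell(q)\big)\mathbf 1_{\{\tau<T\}}+Y_T\mathbf 1_{\{\tau=T\}}\Big]. \tag{5.3}$$
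Each of these is an ordinary stopping problem that involves no fixed point.

**Theorem 5.2.** *Under these assumptions the times*
$$\tau_q=\inf\{t:h(q)Y_t\ge W_q(t,Y_t)\} \tag{5.4}$$
*form an equilibrium. Each $\tau_q$ is the first passage time of $Y$ over a nonincreasing curve bounded by $y_q$. If $\ell(r)=\ell(q)$ for some $r>q$, then $X<\ell(q)$ on $[0,\tau_q]$.*

*Proof.* **1.** We collect the properties of $W_q$. Replacing the cost in (5.3) by its minimum with $\mathsf E_{t,y}Y_T$ does not change $W_q$, and makes the cost bounded and continuous. By standard theory [15] and the remark at the end of Section 2, $W_q$ is continuous and
$$\zeta_q=T\wedge\inf\{t:W_q(t,Y_t)=\psi(Y_t)\vee\ell(q)\}$$
is optimal. Also, $W_q(t,Y_t)$ is a martingale up to $\zeta_q$. We need four further facts.

(a) We have $y\le W_q\le W_r$ for $q\le r$. The first inequality holds because the absorbed process is a bounded submartingale and the cost is at least $Y_\tau$.

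(b) We have $W_q(t,y)<\ell(q)$ for $y<y_q$. To see this, wait until $Y$ reaches $y_q$ or time runs out.

(c) The function $W_q$ is nonincreasing in $t$. For a shorter horizon $T'$, replace $\tau$ by $\tau\wedge T'$. By the reasoning in (a), this does not increase the expected cost.

(d) The ratio $W_q(t,y)/y$ is nonincreasing in $y$. To prove this, restrict to times no later than absorption, and change measure with the bounded martingale $e^{-\mu(s-t)}Y_s/y$ stopped at absorption. Under the new measure $Y$ has drift $\mu Y+\sigma^2Y^{2\beta+1}$, and $W_q/y$ is the infimum of $\mathsf E^*[e^{\mu(\tau-t)}f(\tau,Y_\tau)]$, where $f$ is the cost divided by the state. The function $f$ is at least one, is nonincreasing in the state, and equals one at $y_1$. Solutions from $y<y'$ driven by the same Brownian motion remain ordered. Stopping the upper one at the earlier of $\tau$ and its absorption time therefore costs no more than stopping the lower one at $\tau$.

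**2.** By (c) and (d), the set in (5.4) lies above a nonincreasing curve. The time $\tau_q$ is no later than $T$ or the hitting time of $y_q$, so $\tau_q\le\zeta_q$ by (b). By (a), $\tau_q$ is nondecreasing in $q$.

If $\tau_q>0$, equality holds in (5.4) at $\tau_q$, and then $\tau_r>\tau_q$ for all $r>q$. Hence the volume $Q$ of this family is continuous, and $X_{\tau_q}=W_q(\tau_q,Y_{\tau_q})$ for $q>Q_0$. For $q<p<Q_0$ we have $h(p)Y_0\ge W_p(0,Y_0)\ge W_q(0,Y_0)$. Letting $p\uparrow Q_0$, we conclude that
$$X_{\tau_q}\ge W_q(\tau_q,Y_{\tau_q})\quad\text{for all }q\ne Q_0. \tag{5.5}$$

**3.** We show that
$$X_t\le W_q(t,Y_t)\quad\text{for }t<\zeta_q. \tag{5.6}$$
Suppose that this fails at some $t<\zeta_q$. Then $Q_t<1$ by (a), and we can choose $r>Q_t$ with $W_q(t,Y_t)<h(r)Y_t$. Since $\tau_r>t$, we have
$$W_q(t,Y_t)<h(r)Y_t<W_r(t,Y_t). \tag{5.7}$$
In particular $r>q$.

We claim that $W_q(s,y)<\psi(y)\vee\ell(q)$ for all $s\in[t,T)$ and $y\le y_r$. There are three cases.

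- For $y<y_q$ this is (b).
- For $Y_t\le y\le y_r$, properties (c), (d) and (5.7) give $W_q(s,y)<h(r)y\le\psi(y)$.
- For $y_q\le y<Y_t$, the path visited $y$ before time $t<\zeta_q$. The inequality held at that visit, and it persists by (c).

The optimal rule for $W_q$ started from $(t,Y_t)$ therefore stops only at $T$ or above $y_r$. There the costs for $q$ and $r$ agree. Hence $W_r(t,Y_t)\le W_q(t,Y_t)$, which contradicts (5.7).

**4.** By (5.6), the supermartingale $W_q(t\wedge\zeta_q,Y_{t\wedge\zeta_q})\wedge\ell(q)$ dominates $X_t\wedge\ell(q)$ on $[0,T]$. Thus $\mathsf E[X_\tau\wedge\ell(q)]\le W_q(0,Y_0)$ for every $\tau$. We have $W_q(t,Y_t)\le\ell(q)$ on $[0,\tau_q]$, so by (5.5) the time $\tau_q$ attains this bound when $q\ne Q_0$. Since $u_q(x)=x\wedge\ell(q)-\ell(q)$, it is optimal.

By (5.6) and continuity, $X\le W_q\le\ell(q)$ on $[0,\tau_q]$, which is (3.4). Finally, suppose that $\ell(r)=\ell(q)$ with $r>q$. Then $W_q=W_r$, and $Y\le y_q<y_r$ on $[0,\tau_q]$. Property (b) gives $X<\ell(q)$ there. ∎

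## 6 Comparative statics

Theorem 4.1(ii) describes the dependence on the aspiration laws: raising them in the order $\preceq$ raises the whole equilibrium price path. We now study the dependence on the impact $\kappa$ for a common hidden level.

Let $\mu>0$ and $\beta>0$, and let $\mathbb L$ be the generator of $Y$. Assume that $F$ is $C^1$ on $(0,\infty)$ and admissible in the sense of [11, Definition 3.2]. Then there is $\alpha\in(0,m)$ such that
$$H(y):=\mathbb LG(y)=\mu y\big(F(y)-\tfrac12\big)+\tfrac12\sigma^2y^{2\beta+2}F'(y)$$
is negative on $(0,\alpha)$ and positive on $(\alpha,m)\cup(M,\infty)$. We use the following facts from [11, Theorem 4.1 and its proof].

- For $t<T$, the stopping set $D=\{V=G\}$ has sections $[a(t),c(t)]$, where $\alpha\le a\le m\le M\le c<\infty$.
- Both curves are continuous, $a$ is nonincreasing, and $c$ is nondecreasing.
- The function $V$ is nondecreasing in $t$, solves $V_t+\mathbb LV=0$ classically off $D$, and satisfies $V_y=G'$ on both curves.

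**Theorem 6.1.** *Under these assumptions, consider either sellers with $Y_0<a(0)$ and put $z=a$, or buyers with $Y_0>c(0)$ and put $z=c$. Define*
$$\Lambda(y)=\bigg(\frac{\sigma^2y^{2\beta+3}\,|F(y)-\frac12|}{H(y)}\bigg)^{1/2}.$$
*Almost surely on $\{\theta<T\}$, we have $0<\Lambda(z(\theta))<\infty$ and the following statements hold.*

*(i) For every $q\in(0,1)$, as $\kappa\downarrow0$ we have $\rho_q\uparrow\theta$ and*
$$\frac{z(\rho_q)-X_{\rho_q}}{\sqrt\kappa}\ \longrightarrow\ \pm\,\Lambda(z(\theta))\sqrt{1-q}, \tag{6.1}$$
*with the plus sign for sellers and the minus sign for buyers.*

*(ii) For all $\kappa$ below a positive threshold that depends on the path, the measure $dQ$ is continuous and singular with respect to Lebesgue measure.*

*Proof.* **1.** We show that $\alpha<a(t_0)<m$ and $c(t_0)>M$ for $0<t_0<T$. Put $U=G-V$.

If $a(t_0)=\alpha$, then $a=\alpha$ on $[t_0,T)$. In $(t_0,T)\times(0,\alpha)$ we then have $U>0$ and $U_t+\mathbb LU=H<0$, while $U=0$ on $y=\alpha$. The parabolic boundary point lemma [8, Chapter 2] gives $U_y(t,\alpha-)<0$, contrary to smooth fit.

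If $a(t_0)=m$, then $a=m$ on $[0,t_0]$. The function $V-G(m)$ solves the homogeneous equation in $(0,t_0)\times(0,m)$ and vanishes on $y=m$. It is positive inside, because $Y$ stays near its starting point until $T$ with positive probability. The same lemma gives $V_y(t,m-)<0=G'(m)$, again a contradiction. The case $c(t_0)=M$ is symmetric. Hence $0<\Lambda(z(t_0))<\infty$.

**2.** Put $z_0=z(t_0)$. We show that $V_t(t,y)\to0$ as $(t,y)\to(t_0,z_0)$ outside $D$. General results of this kind are in [5]; we give a local argument that avoids integrability conditions at infinity.

Choose $\delta\in(0,t_0)$ with $t_0+4\delta<T$. Let $y_*=\alpha/2$ for sellers and $y_*=c(t_0+4\delta)+1$ for buyers. Let $I\subset(0,\infty)$ be a compact interval containing $y_*$ and $z([t_0-\delta,t_0+\delta])$. For $0<\eta<\delta$ put
$$v_\eta(t,y)=\big(V(t+\eta,y)-V(t,y)\big)/\eta\ge0.$$
This function vanishes on $D$. Along the process it is a submartingale until $D$ is reached, since the first term is a submartingale and the second is a martingale.

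Let $|t-t_0|<\delta$, and start $Y$ at a point $y$ between $y_*$ and $z(t)$. Let $\zeta$ and $\zeta_*$ be the hitting times of the fixed levels $z(t)$ and $y_*$. The process $(t+s,Y_s)$ reaches $D$ no later than $\zeta$. For $s\in[\delta,2\delta]$, optional sampling gives
$$v_\eta(t,y)\le C_1\mathsf P_y(\zeta_*<\zeta)+\mathsf E_y[v_\eta(t+s,Y_s);\ \zeta\wedge\zeta_*>s],$$
where $C_1$ bounds $V_t$ on $[t_0-\delta,t_0+4\delta]\times\{y_*\}$.

The transition density of $Y$ is bounded by some $C_2$ on $[\delta/2,2\delta]\times I\times I$. By the Markov property at time $\delta/2$, the last expectation is at most
$$C_2\,\mathsf P_y(\zeta>\delta/2)\int_Iv_\eta(t+s,x)\,dx.$$
Average over $s$, using $\int_\delta^{2\delta}v_\eta(t+s,x)\,ds\le2\sup_{[0,T]\times I}|V|$, and let $\eta\downarrow0$. We obtain
$$0\le V_t(t,y)\le C_3\big(\mathsf P_y(\zeta_*<\zeta)+\mathsf P_y(\zeta>\delta/2)\big).$$
The right side tends to zero as $y$ and $z(t)$ tend to $z_0$, because $Y$ is a regular diffusion.

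**3.** Outside $D$ we have $\mathbb LU=H+V_t$, and $U=U_y=0$ at $y=z(t)$. Integrating this ordinary differential equation in $y$ and using Step 2, we find
$$U(t,y)\sim k\,(y-z(t))^2,\qquad U_y(t,y)\sim2k\,(y-z(t)),\qquad k=\frac{H(z_0)}{\sigma^2z_0^{2\beta+2}}, \tag{6.2}$$
as $(t,y)\to(t_0,z_0)$ outside $D$.

Fix a path with $\theta<T$ and take $t_0=\theta$. The process $\Xi$ does not depend on $\kappa$ and is positive on $[0,\theta)$. By (5.2), for each $t<\theta$ we have $Q_t=0$ once $\kappa$ is small. Hence $\rho_q\uparrow\theta$.

For small $\kappa$, at time $\rho_q$ we have $X=\Gamma(\rho_q,Y)=e^{\pm\kappa(1-q)}Y$. By (5.1),
$$U(\rho_q,Y_{\rho_q})=G(Y_{\rho_q})-G(X_{\rho_q})\sim\kappa(1-q)\,z_0\,|F(z_0)-\tfrac12|.$$
Comparing this with (6.2), and using $X_{\rho_q}-Y_{\rho_q}=O(\kappa)$, gives (6.1).

**4.** Outside $D$ we have $V>\min G$, so $G'(\Gamma)\ne0$ and $\Gamma$ is $C^{1,2}$. Hence $\Xi$ is an Itô process on $[0,\theta)$. Its diffusion coefficient vanishes only where $y\Gamma_y=\Gamma$. At such a point near $(t_0,z_0)$, differentiating (5.1) gives
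$$yU_y=yG'(y)-\Gamma G'(\Gamma)=O(|y-\Gamma|)=O(U),$$
where the last step uses $G'(z_0)\ne0$. By (6.2) this is impossible close to $(t_0,z_0)$. Thus $d\langle\Xi\rangle_t/dt>0$ on some interval $(t_1,\theta)$.

By the occupation times formula, the set where $\Xi$ equals its running minimum is $d\langle\Xi\rangle$-null. Its part in $(t_1,\theta)$ is therefore Lebesgue-null. For small $\kappa$, formula (5.2) shows that this part carries the continuous measure $dQ$. ∎

Part (ii) says that trading acts on the price by reflection, pushing it back on a set of times of measure zero. By part (i), the reflection takes place in a zone of width about $\Lambda\sqrt\kappa$. To leading order, the volume traded within distance $x$ of the boundary is $x^2/(\Lambda^2\kappa)$ for $x\le\Lambda\sqrt\kappa$. Trading is thus heaviest at the outer edge of the zone, and its density vanishes on the predicted curve.

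For a sense of scale, take the parameters of [11, Example 5.1]: $\mu=0.15$, $\sigma=0.3$, $\beta=0.7$, $T=1$ and $F(y)=1-e^{-2y}$. The values $a(0)\approx0.34234$ and $c(0)\approx2.67449$ reported there give $\Lambda\approx0.059$ and $\Lambda\approx4.0$. For a total impact of $0.1\%$, the leading-order widths are about $0.5\%$ of the price for the resistance zone below $a$, and about $4.7\%$ for the support zone above $c$.

## 7 Conclusion

For a one-sided market with ordered aspiration laws, the aspiration level hypothesis and a permanent price impact determine a single equilibrium price, which also describes large finite markets. In the CEV setting of Section 6, resistance and support arise as zones of reflection, and the optimal prediction boundaries mark where these zones end.

The uniqueness proof uses the ordering of the laws and the execution of simultaneous orders at the post-trade price. We have not treated unordered populations, other execution rules, or markets in which buyers and sellers are active together.
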